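# Quadrature rules and the worst-case error of shared kernel Bayesian tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shared kernel test of Lock & Dunson (2015) compares two groups through the weights they give to $K$ common mixture kernels. With known memberships and a correct model, its evidence for a true null hypothesis grows like $N^{(K-1)/2}$. We determine how much of this rate survives when memberships are unknown and the null density is arbitrary. We assume fixed, distinct, positive, continuous kernels on a compact space, a fixed Dirichlet prior, and groups of comparable size. The worst-case type I error is then $N^{-\kappa^*+o(1)}$, where $\kappa^*$ is an explicit minimum over quadrature rules for the kernels. The same exponent gives the slowest growth of evidence, and the upper bound holds under permutation of any data set. On a connected space $\kappa^*\le (K-2)/2$, so the original rate never holds uniformly. For truncated normal kernels with a common variance and a $\mathrm{Dir}(\alpha,\dots,\alpha)$ prior, $\kappa^*=\frac12\min\{(K-1)\alpha,\lfloor (K-1)/2\rfloor\}$, at most half the original exponent.

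**Keywords:** Bayes factor; Gaussian quadrature; Least favourable distribution; Misspecification; Multiple testing; Permutation.

## 1. Introduction

### 1.1. Motivation

A screening study applies one test to thousands of variables, each with its own unknown distribution. For DNA methylation data, Lock & Dunson (2015) fix a dictionary of $K$ truncated normal kernels and use a Bayes factor to test, at each site, whether two groups have the same mixture weights. They give two results for a true null hypothesis. When memberships are known and the model is correct, the posterior odds of the null grow like $N^{(K-1)/2}$ in the sample size $N$. Under misspecification they state a consistency theorem for each fixed density, with no rate.

A guarantee for the whole screen needs a rate that holds for all null densities at once. We find the best such rate, up to subpolynomial factors, for positive continuous kernels on a compact space. On an interval it is always slower than $N^{(K-1)/2}$.

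The obstruction comes from numerical integration. Suppose that a positive quadrature rule with $m$ nodes integrates every kernel exactly. For suitable data concentrated at these nodes, the likelihood excludes none of the kernels, yet it depends on at most $m-1$ contrasts of their weights. The Bayes factor then penalizes the alternative for $m-1$ extra parameters instead of $K-1$. For normal kernels with a common variance, Gaussian quadrature needs only $\lceil K/2\rceil$ nodes. Our main result shows that this mechanism, together with the behaviour of the prior near faces of the simplex, accounts for the worst case exactly.

### 1.2. Related work

Null consistency of Bayesian two-sample tests has mostly been studied one distribution at a time. Holmes et al. (2015) prove it for a truncated Pólya tree test, and Beraha et al. (2021) discuss the difficulty for Dirichlet process mixtures. For a fixed distribution, Bochkina & Green (2014) treat posteriors at a boundary, and Watanabe (2009) and Drton & Plummer (2017) treat marginal likelihoods in singular models. Our Theorem 1 is a simple result of this type. The link between Bayes tests and polynomially small error probabilities goes back to Rubin & Sethuraman (1965); see also Datta et al. (2026).

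Uniform error control is the aim of work on e-values, which chooses the null prior so that the Bayes factor has mean at most one under every null distribution (Grünwald et al., 2024; Giuffrida et al., 2025). That property bounds the probability of exceeding $x$ by $1/x$, with no decay in $N$. We keep the original Bayes factor and find the exact power of $N$. We know of no earlier determination of this exponent for a misspecified mixture test.

Several ingredients are borrowed. The optimality conditions for mixture weights are those of Lindsay (1983), and our localization step follows the approach to misspecification of Kleijn & van der Vaart (2006). Comparing two group densities with their weighted average is the device of Turner et al. (2024). Lemma 2 is a power counting argument in the style of Weinberg (1960). Gaussian quadrature is usually applied to the mixing distribution (Lindsay, 1989; Wu & Yang, 2020), whereas here it describes the data distribution.

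## 2. Model

### 2.1. The two-group Bayes factor

Let $\mathcal X$ be a compact metric space and $\nu$ a finite Borel measure with full support. Throughout, $f_1,\dots,f_K$, with $K\ge2$, are fixed, distinct, continuous and strictly positive densities with respect to $\nu$. Write $f_a=\sum_k a_kf_k$ for $a\in\mathbb R^K$. Let $\Pi$ be the $\mathrm{Dir}(\alpha_1,\dots,\alpha_K)$ distribution, with fixed $\alpha_k>0$. These assumptions cover the testing stage of Lock & Dunson's procedure, with the dictionary and $\alpha$ treated as given.

The groups $X^{(0)}$ and $X^{(1)}$ have sizes $N_0$ and $N_1$. We put $N=N_0+N_1$ and assume that both $\lambda_i=N_i/N$ stay bounded away from zero. The groups share one weight vector drawn from $\Pi$ under $H_0$, and have independent weight vectors under $H_1$. The Bayes factor in favour of $H_1$ is
$$
B=\frac{\int\prod_{x\in X^{(0)}}f_\pi(x)\,\Pi(d\pi)\ \int\prod_{x\in X^{(1)}}f_\pi(x)\,\Pi(d\pi)}{\int\prod_{x\in X}f_\pi(x)\,\Pi(d\pi)},
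$$
where $X$ is the pooled sample. If $P_0=\operatorname{pr}(H_0)$, the posterior favours $H_1$ when $B>P_0/(1-P_0)$. We write $\operatorname{pr}_f$ for probability when all $N$ observations are independent with density $f$, which need not be a mixture of the kernels.

### 2.2. Quadrature rules

Write $\mu g=\int g\,d\mu$. Call a finite measure $\mu$ on $\mathcal X$ a *rule* if $\mu f_k\le1$ for all $k$ and the set
$$T=T(\mu)=\{k:\mu f_k=1\}$$
is nonempty. Thus $\mu$ integrates the kernels in $T$ exactly and underestimates the others. The rule is *exact* if $T=\{1,\dots,K\}$; an example is $\nu$ itself.

Rules describe misspecification. For a distribution $P$, call any maximizer $\pi^*$ of $P\log f_\pi$ over the simplex a *projection* of $P$. The first-order conditions say that $d\mu=dP/f_{\pi^*}$ is a rule and that $\pi^*$ is supported on $T(\mu)$. Conversely, if $\mu$ is a rule and $\pi^*$ is supported on $T(\mu)$, then $f_{\pi^*}\mu$ is a distribution with projection $\pi^*$.

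For nonempty $S\subset T(\mu)$, let $r_\mu(S)$ be the dimension of the span of $\{f_k:k\in S\}$ in $L^2(\mu)$. Define
$$
\kappa(\mu,S)=\frac{r_\mu(S)-1}{2}+\frac12\sum_{k\in T\setminus S}\alpha_k+\sum_{k\notin T}\alpha_k,\qquad \kappa^*=\min_{\mu,S}\kappa(\mu,S).\tag{1}
$$
Only finitely many values occur, so the minimum is attained. If $\mu$ has $m$ atoms and no other mass, then $r_\mu(S)\le m$. If all $\alpha_k\ge1$, it is optimal to take $S=T$.

## 3. Asymptotic forms

We begin with a fixed null distribution, which explains the three terms in (1). All proofs are in the Appendix.

**Theorem 1.** *Let all observations be independent with distribution $P$, and suppose the kernels are linearly independent in $L^2(P)$. Let $\pi^*$ be the projection of $P$, let $S$ be its support, and let $d\mu=dP/f_{\pi^*}$. Then*
$$\log B=-\kappa(\mu,S)\log N+O_p(1).$$

Here $r_\mu(S)=|S|$. The positive weights are located to within $N^{-1/2}$. A zero weight is confined to an interval of length $N^{-1/2}$ if its kernel is in $T$, and of length $N^{-1}$ otherwise. An interior projection therefore gives Lock & Dunson's exponent $(K-1)/2$, even with unknown memberships. If all $\alpha_k\ge1$, every distribution covered by Theorem 1 has at least this exponent.

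## 4. Uniform consistency

Lock & Dunson estimate type I error by permuting group labels. Our upper bound applies to that experiment and makes no assumption about the data.

**Theorem 2.** *For each $R>0$ there is a constant $C$ such that, for all large $N$, every pooled sample $X\in\mathcal X^N$ and all $N^{-R}\le x\le N^R$,*
$$\operatorname{pr}(B>x\mid X)\le \frac{(\log N)^C}{x\,N^{\kappa^*}},$$
*where the probability is over a uniformly random split of $X$ into groups of sizes $N_0$ and $N_1$.*

The same bound therefore holds for any exchangeable observations. The matching lower bound needs only independent observations with a density.

**Theorem 3.** *For every $b\ge-\kappa^*$,*
$$\sup_f\operatorname{pr}_f(B>N^b)=N^{-\kappa^*-b+o(1)},$$
*where the supremum is over all densities. For $b<-\kappa^*$ the supremum tends to one.*

For fixed $P_0\in(0,1)$, the worst-case type I error is thus $N^{-\kappa^*+o(1)}$. Moreover, the posterior odds of a true null exceed $N^a$ with probability tending uniformly to one if $a<\kappa^*$, and this fails for every $a>\kappa^*$.

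**Corollary 1.** *(i) For fixed $P_0\in(0,1)$, $\operatorname{pr}(H_0\mid X^{(0)},X^{(1)})\to1$ in probability, uniformly over null densities, if and only if there is no point at which all $K$ kernels are equal.*

*(ii) If $\mathcal X$ is connected, then $\kappa^*\le(K-2)/2$.*

The exponent also determines how many variables can be screened, even when $P_0$ is learned from the data.

**Corollary 2.** *Suppose $\kappa^*>0$. Consider $M=N^{\beta+o(1)}$ independent variables, with $\beta>0$, of which $\lfloor\phi M\rfloor$ are null for a fixed $\phi\in(0,1)$. Give the shared $P_0$ a uniform prior, and report each variable whose posterior null probability is below $1/2$. The supremum, over the densities of all the variables, of the expected number of false reports is $N^{\beta-\kappa^*+o(1)}$.*

## 5. Application to truncated normal kernels

### 5.1. Common variance

Let $\mathcal X=[0,1]$ with Lebesgue measure, and suppose that
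$$f_k(x)\propto g(x)e^{\theta_kx},\tag{2}$$
with $g$ positive and continuous and the $\theta_k$ distinct. Truncated normal kernels with a common variance have this form.

**Theorem 4.** *For the kernels (2) with $\alpha_1=\dots=\alpha_K=\alpha$,*
$$\kappa^*=\frac12\min\left\{(K-1)\alpha,\ \left\lfloor\frac{K-1}{2}\right\rfloor\right\}.$$

The first term comes from a vertex of the simplex and the second from the Gaussian quadrature rule of the dictionary. With nine kernels, for example, the exponent is $\min(4\alpha,2)$ instead of $4$.

The loss from quadrature appears gradually as the null density is allowed higher peaks.

**Theorem 5.** *For the kernels (2), suppose all $\alpha_k\ge1$. Let $0<\gamma\le1/2$ and*
$$\kappa_\gamma=\frac{K-1}{2}-\gamma\left\lfloor\frac K2\right\rfloor.$$
*Then, for every $b\ge-\kappa_\gamma$,*
$$\sup_{f\le N^\gamma}\operatorname{pr}_f(B>N^b)=N^{-\kappa_\gamma-b+o(1)}.$$

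In this setting, letting $\gamma\downarrow0$ shows that the type I error is at most $N^{-(K-1)/2+o(1)}$ over densities bounded by a constant. At $\gamma=1/2$ the whole loss in Theorem 4 has occurred.

### 5.2. Unequal variances

With unequal variances, the exponent depends on how the kernels cross.

**Remark 1.** *Suppose all $\alpha_k\ge1$. For every $K\ge2$ there are truncated normal dictionaries with $\kappa^*=0$, and others with $\kappa^*=(K-2)/2$. The latter value is attained by one fixed kernel together with $K-1$ sufficiently narrow kernels having distinct means in $(0,1)$.*

Hence Corollary 1(ii) is sharp, and for large $K$ one broad background kernel can nearly double the exponent of a dictionary of narrow kernels.

These are asymptotic worst-case statements, and the least favourable densities depend on $N$. They limit the guarantees available for the method. They do not imply that any particular methylation finding is false.

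## Appendix. Proofs

### A.1. Preliminaries

Positive constants $c$ and $C$ may change from line to line, and $\asymp$ means equality up to such constants. We take $N$ large and put $t=(\log N)^2$. We write $|a|$ for the $\ell_1$ norm of a vector and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

Fix a distribution $P$, a projection $\pi^*$ and the associated rule $\mu$. Put
$$u_\pi=f_\pi/f_{\pi^*}-1,\qquad \psi(\pi)=-P\log(1+u_\pi),\qquad \sigma(\pi)=-Pu_\pi=\sum_k\pi_k(1-\mu f_k)\ge0.$$
Then
$$\psi=\sigma+P\{u_\pi-\log(1+u_\pi)\},\qquad 2-2P(1+u_\pi)^{1/2}=\sigma+P\{(1+u_\pi)^{1/2}-1\}^2.$$
Since $1+u_\pi$ lies in a fixed compact subset of $(0,\infty)$, uniformly in $P$ and $\pi$,
$$
\psi(\pi)\asymp 1-P(1+u_\pi)^{1/2}\asymp\sigma(\pi)+\|f_\pi-f_{\pi^*}\|_\mu^2,\qquad P\log^2(1+u_\pi)\le C\psi(\pi).\tag{A1}
$$
Let $A_P(\epsilon)=\{\pi:\psi(\pi)\le\epsilon\}$, which is convex.

**Lemma 1.** *Let $cN\le n\le N$, and let $y_1,\dots,y_n$ satisfy*
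$$E\prod_jh(y_j)\le(Ph)^n\quad\text{for all positive continuous }h.\tag{A2}$$
*Put $L(\pi)=\prod_j\{1+u_\pi(y_j)\}$. The following hold uniformly in $P$.*

*(a) $EL(\pi)\le1$ for every $\pi$. With probability at least $1-e^{-ct}$, $L\le e^{-ct}$ everywhere outside $A_P(t/N)$.*

*(b) If the $y_j$ are independent with law $P$, then $\log\int L\,d\Pi\ge\log\Pi\{A_P(1/N)\}-O_p(1)$.*

Condition (A2) holds for independent observations whose average law is $P$, by the arithmetic–geometric mean inequality. It holds for sampling without replacement from a population with empirical distribution $P$, by Maclaurin's inequality.

*Proof.* (a) The first claim follows from $\sigma\ge0$. Outside $A_P(t/N)$, (A1) and (A2) give $EL(\pi)^{1/2}\le e^{-ct}$. Apply Markov's inequality at the $O(N^K)$ points of a $1/N$-net of that region. The function $\log L$ is $CN$-Lipschitz, so the bound extends to the whole region after reducing $c$.

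(b) Apply Jensen's inequality to $\Pi$ conditioned on $A_P(1/N)$. The resulting average of $\log L$ has mean at least $-1$ and, by (A1), bounded variance. ∎

Define the convex set $\mathcal C=\{s\pi:\pi\in A_P(\epsilon),\,1\le s\le2\}\subset\mathbb R^K$, and let
$$W_P(\epsilon)=\sup_e\int_{\mathcal C}\prod_k|a_k-e_k|^{\alpha_k-1}\,da.$$
The supremum is over vectors $e$ satisfying $0\le e\le v/\lambda_0$ coordinatewise for some $v\in\mathcal C$. Taking $e=0$ gives
$$\Pi\{A_P(\epsilon)\}\le CW_P(\epsilon).\tag{A3}$$

**Lemma 2.** *Uniformly in $P$, its projection and $0<\epsilon\le1/2$,*
$$W_P(\epsilon)\le C\epsilon^{\kappa^*}\log^K(1/\epsilon).$$

*Proof.* It suffices to show that every sequence $(P_n,\pi_n^*,\epsilon_n)$ has a subsequence along which the bound holds with some constant. By compactness, assume that $P_n$ converges weakly and that $\pi_n^*$ converges. The rules $\mu_n$ then converge weakly to a rule $\mu$. Write $T=T(\mu)$, $\epsilon=\epsilon_n$ and $\eta=\epsilon^{1/2}$.

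For $k\notin T$, the quantity $1-\mu_nf_k$ is eventually bounded away from zero. By (A1), $a_k\le C\epsilon$ on $\mathcal C$, and hence also $e_k\le C\epsilon$. Integration over such a coordinate contributes at most $C\epsilon^{\alpha_k}$.

Next let $I\subset T$ index kernels that are linearly independent in $L^2(\mu)$. Their Gram matrix in $L^2(\mu_n)$ eventually has all eigenvalues at least $c$. Fix the coordinates outside $I$. By (A1), the difference $z$ of two points in the resulting section of $\mathcal C$ satisfies
$$\inf_{s\in\mathbb R}\|f_z-sf_{\pi_n^*}\|_{\mu_n}^2\le C\eta^2.\tag{A4}$$
The left side is a nonnegative quadratic form on $\mathbb R^I$, equal to the Gram form minus a form of rank at most one. At least $|I|-1$ of its eigenvalues are therefore at least $c$. Thus the section lies within distance $C\eta$ of a line.

For each $k\in T$, split the range of $a_k$ into an inner piece $|a_k-e_k|\le\ell_k=\eta$ and outer pieces $\ell_k/2<|a_k-e_k|\le\ell_k$, where $\ell_k=2\eta,4\eta,\dots$. This gives $O\{\log^K(1/\epsilon)\}$ cells.

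In a given cell, list the outer coordinates by decreasing $\ell_k$. Form $I$ by keeping each index whose kernel is linearly independent, in $L^2(\mu)$, of those already kept. If $I$ is nonempty, let $k_1$ be its first element. Each section of $\mathcal C$ in this cell then has $|I|$-dimensional volume at most $C\ell_{k_1}\eta^{|I|-1}$. Integrating first over $I$ and then over the other coordinates bounds the contribution of the cell by
$$
C\prod_{k\notin T}\epsilon^{\alpha_k}\ \prod_{k\in T}\ell_k^{\alpha_k}\prod_{k\in I\setminus\{k_1\}}\frac{\eta}{\ell_k}.
$$
This also holds for empty $I$, with an empty last product.

Replacing $\ell_k$ by $\min(\ell_k,1)$ changes only the constant, so write $\ell_k=\eta^{s_k}$ with $s_k\in[0,1]$. Put $S_w=\{k\in T:s_k<w\}$ for $0<w<1$. The construction of $I$ gives $|I\cap S_w|=r_\mu(S_w)$, where $r_\mu(\emptyset)=0$. The last two products therefore equal $\eta$ raised to the power
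$$\int_0^1\Big[\sum_{k\in T\setminus S_w}\alpha_k+\{r_\mu(S_w)-1\}_+\Big]dw.$$
For nonempty $S_w$, the integrand is at least $2\kappa^*-2\sum_{k\notin T}\alpha_k$, by (1). For empty $S_w$ it exceeds its value at any singleton, so the same bound holds. Each cell thus contributes at most $C\epsilon^{\kappa^*}$. ∎

### A.2. Proof of Theorem 1

Here constants may depend on $P$. Linear independence and (A1) give
$$\psi(\pi)\asymp\sum_{k\notin T}\pi_k+|\pi-\pi^*|^2.$$
Integrating the Dirichlet density yields $\Pi\{A_P(\epsilon)\}\asymp\epsilon^\kappa$ for $\epsilon\le1$, where $\kappa=\kappa(\mu,S)$.

Consider a sample of size $n\in\{N_0,N_1,N\}$. Use $\log(1+u)\le u-cu^2$, the central limit theorem for the vector $(f_k/f_{\pi^*})_k$, and the law of large numbers for its second moments. With probability tending to one, simultaneously for all $\pi$,
$$\log L(\pi)\le-n\sigma(\pi)+O_p(n^{1/2})|\pi-\pi^*|-cn|\pi-\pi^*|^2\le O_p(1)-c'n\psi(\pi).$$
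Hence $\int L\,d\Pi=O_p(n^{-\kappa})$. Together with Lemma 1(b), this gives $\log\int L\,d\Pi=-\kappa\log n+O_p(1)$. Apply this to the three integrals in $B$; the factors $f_{\pi^*}$ cancel. ∎

### A.3. Proof of Theorem 2

Let $P$ be the empirical distribution of $X=(x_1,\dots,x_N)$. Take $\epsilon=t/N$ and $A=A_P(\epsilon)$. Let $L_0$, $L_1$ and $L=L_0L_1$ be the group and pooled likelihoods, normalized at $\pi^*$. Write $Z_0$, $Z_1$ and $Z$ for their integrals under $\Pi$, so that $B=Z_0Z_1/Z$. The function $L=e^{-N\psi}$ does not depend on the split.

*Step 1: localization.* Since $L(\pi^*)=1$ and $\log L$ is $CN$-Lipschitz, $Z\ge N^{-C}$. Put $Z_i'=\int_AL_i\,d\Pi$. By Lemma 1(a), outside an event of probability $2e^{-ct}$,
$$Z_0Z_1\le Z_0'Z_1'+e^{-ct}(Z_0+Z_1).$$
Also $EZ_i\le1$. By Markov's inequality, after reducing $c$,
$$B\le Z_0'Z_1'/Z+e^{-ct}\tag{A5}$$
outside an event of probability $e^{-ct}$.

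*Step 2: averaging over splits.* For weight vectors $\pi$ and $\pi'$, let $\bar\pi=\lambda_0\pi+\lambda_1\pi'$ and $q_j=\lambda_0f_\pi(x_j)/f_{\bar\pi}(x_j)$. Summing over splits gives
$$
E\{L_0(\pi)L_1(\pi')\}=L(\bar\pi)\,\frac{\operatorname{pr}(\sum_j\xi_j=N_0)}{\binom N{N_0}\lambda_0^{N_0}\lambda_1^{N_1}},
$$
where the $\xi_j$ are independent Bernoulli$(q_j)$ variables. The denominator is at least $cN^{-1/2}$, by Stirling's formula. The $q_j$ are bounded away from zero and one, so Fourier inversion bounds the numerator by
$$\int_0^1\exp\{-cN\min(w,1-w)^2\}\,dw\le CN^{-1/2}.$$
Consequently
$$E(Z_0'Z_1')\le C\iint_{A\times A}L(\lambda_0\pi+\lambda_1\pi')\,\Pi(d\pi)\Pi(d\pi').\tag{A6}$$

*Step 3: comparison with $Z$.* The density of $\lambda_0\pi+\lambda_1\pi'$ can have singularities that the prior density lacks. We remove them by passing to unnormalized weights.

Extend $L$ to the positive orthant by $L(a)=L(a/|a|)$. Put $\omega(a)=\prod_ka_k^{\alpha_k-1}$ and $\mathcal H=\{a>0:1\le|a|\le1+1/t\}$. For nonnegative $h$,
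$$\int h\,d\Pi\asymp t\int_{\mathcal H}h(a/|a|)\,\omega(a)\,da.\tag{A7}$$

Let $a,a'\in\mathcal H\cap\mathcal C$ have normalizations $\pi,\pi'$, and put $v=\lambda_0a+\lambda_1a'\in\mathcal H\cap\mathcal C$. Then $v/|v|=s\pi+(1-s)\pi'$ with $|s-\lambda_0|\le1/t$. The function $s\mapsto\log L\{s\pi+(1-s)\pi'\}$ is concave on $[0,1]$ with values in $[-t,0]$. It is therefore $Ct$-Lipschitz near $\lambda_0$, and
$$L(\lambda_0\pi+\lambda_1\pi')\le CL(v).$$

Furthermore, $\max(a_k,a_k')\asymp v_k$ and $a_k'=(\lambda_0/\lambda_1)(v_k/\lambda_0-a_k)$. Thus
$$\omega(a)\omega(a')\le C\omega(v)\prod_k\big\{a_k^{\alpha_k-1}+|a_k-v_k/\lambda_0|^{\alpha_k-1}\big\}.$$
Apply (A7) to both variables in (A6), and change variables from $(a,a')$ to $(a,v)$. Each of the $2^K$ terms in the expanded product has integral over $a\in\mathcal C$ at most $W_P(\epsilon)$. Therefore
$$E(Z_0'Z_1')\le Ct^2W_P(\epsilon)\int_{\mathcal H}L(v)\omega(v)\,dv\le Ct\,W_P(\epsilon)Z.$$

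By (A5) and Markov's inequality, for $x\ge N^{-R}$,
$$\operatorname{pr}(B>x\mid X)\le Ct\,W_P(t/N)/x+e^{-ct}.\tag{A8}$$
Lemma 2 completes the proof, because $e^{-ct}$ is smaller than every power of $1/N$. ∎

### A.4. Proof of Theorem 3

The upper bound follows from Theorem 2. For the lower bound we use a change of measure.

**Lemma 3.** *Let $\mu_N$ be rules, and let $\pi^0$ and $\pi^1$, which may depend on $N$, be supported on $T(\mu_N)$. Put $Q_i=f_{\pi^i}\mu_N$ and $P=\lambda_0Q_0+\lambda_1Q_1$. Suppose that, for constants $d,\kappa\ge0$,*
$$D:=N_0\operatorname{KL}(Q_0\|P)+N_1\operatorname{KL}(Q_1\|P)=d\log N,$$
$$\Pi\{A_{Q_i}(1/N)\}\ge N^{-\kappa-o(1)}\quad(i=0,1),\qquad \Pi\{A_P(t/N)\}\le N^{-\kappa+o(1)}.$$
*If $b<d-\kappa$, then $\operatorname{pr}_P(B>N^b)\ge N^{-d-o(1)}$. If also $d=0$, this probability tends to one.*

*Proof.* Draw group $i$ independently from $Q_i$, and normalize the likelihoods at the projection $\lambda_0\pi^0+\lambda_1\pi^1$ of $P$. The likelihood ratio of this experiment to the null experiment is $\Lambda=L_0(\pi^0)L_1(\pi^1)$. Its logarithm has mean $D$ and, by (A1), variance at most $CD$. Thus $\Lambda=N^{d+o_p(1)}$.

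Lemma 1(b), applied to $Q_i$, gives $Z_i\ge L_i(\pi^i)N^{-\kappa-o_p(1)}$. The pooled sample has average law $P$, so Lemma 1(a) and Markov's inequality give $Z\le N^{-\kappa+o_p(1)}$. Hence $B\ge N^{d-\kappa-o_p(1)}$.

For any $\delta>0$, the event $\{B>N^b,\ \Lambda\le N^{d+\delta}\}$ therefore has probability tending to one. Its null probability is at least $\{1-o(1)\}N^{-d-\delta}$. If $d=0$, the two experiments coincide. ∎

Let $(\mu,S)$ attain the minimum in (1), and write $T=T(\mu)$. We have $|T|\ge2$, since otherwise replacing $\mu$ by $\nu$ would halve the positive value $\kappa(\mu,S)$. Put
$$\mu_N=(1-t/N)\mu+(t/N)\nu,\tag{A9}$$
which is a rule with the same set $T$.

Let $\pi^0$ be uniform on $S$. Because the kernels are distinct, some $k\in T$ has $f_k\ne f_{\pi^0}$. Let $\pi^1=(1-s)\pi^0+s\mathbf e_k$, where $\mathbf e_k$ is the $k$th vertex of the simplex. By (A1),
$$D\asymp Ns^2\|f_k-f_{\pi^0}\|_{\mu_N}^2\ge cs^2t.$$
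For any $d\ge0$, continuity lets us choose $s=o(1)$ with $D=d\log N$.

If $k\notin S$, then $\|f_k-f_{\pi^0}\|_\mu>0$. Otherwise, adding $k$ to $S$ would preserve the rank and reduce (1). In that case $s=O\{(\log N/N)^{1/2}\}$. So in all cases the coordinates of $\pi^i$ in $T\setminus S$ are $O\{(\log N/N)^{1/2}\}$, and those in $S$ are bounded away from zero.

Consider the weights $\pi=\pi^i+h-|h|\pi^0+z$, where:

- $h$ vanishes on $S$, with $0\le h_j\le cN^{-1/2}$ for $j\in T\setminus S$ and $0\le h_j\le c/N$ for $j\notin T$;
- $z$ is supported on $S$, with $\sum_jz_j=0$, $|z|\le ct^{-1/2}$ and $\|f_z\|_\mu\le cN^{-1/2}$.

For small $c$, (A1) shows that these weights lie in $A_{Q_i}(1/N)$.

For vectors supported on $S$ we have $\mu f_z=\sum_jz_j$. The map $z\mapsto f_z\in L^2(\mu)$ therefore has rank $r_\mu(S)-1$ on those that sum to zero. The permitted $z$ thus have volume at least $N^{-\{r_\mu(S)-1\}/2-o(1)}$. Integrating the Dirichlet density over $h_j$ contributes at least $N^{-\alpha_j/2-o(1)}$ for $j\in T\setminus S$, and at least $cN^{-\alpha_j}$ for $j\notin T$. Hence
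$$\Pi\{A_{Q_i}(1/N)\}\ge N^{-\kappa^*-o(1)}.$$

The remaining condition of Lemma 3, with $\kappa=\kappa^*$, follows from (A3) and Lemma 2. If $b\ge-\kappa^*$, let $d$ decrease to $\kappa^*+b$. If $b<-\kappa^*$, take $d=0$.

The distribution $P$ just constructed need not have a density. For fixed $N$, however, $\{B>N^b\}$ is open in $\mathcal X^N$. Since $\nu$ has full support, $P$ is a weak limit of distributions with densities. The portmanteau theorem gives $\sup_f\operatorname{pr}_f(B>N^b)\ge\operatorname{pr}_P(B>N^b)$. ∎

### A.5. Proof of Corollary 1

(i) By (1), $\kappa^*=0$ exactly when the kernels span a one-dimensional subspace of $L^2(\mu)$ for some exact rule $\mu$. They then agree on the support of $\mu$, since their integrals agree. Conversely, a point where all kernels agree supports an exact rule with one node. Densities concentrated sufficiently near such a point make $B$ arbitrarily close to one, so uniform consistency fails. If there is no such point, then $\kappa^*>0$, and we apply Theorem 2 with $x=N^{-\kappa^*/2}$.

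(ii) Let $v(x)=\{f_1(x),\dots,f_K(x)\}/\sum_kf_k(x)$. Its range is compact and connected and lies in an affine space of dimension $K-1$. Its mean under the density $K^{-1}\sum_kf_k$ is $(1/K,\dots,1/K)$.

Fenchel's theorem states that every point in the convex hull of a connected subset of $\mathbb R^n$ is a convex combination of at most $n$ points of that subset (Eggleston, 1958). With $n=K-1$, rescaling the coefficients gives an exact rule with at most $K-1$ nodes. Take $S=T$ in (1). ∎

### A.6. Proof of Corollary 2

Let $B_m$ be the Bayes factor for variable $m$. Put $p_m=E(P_0\mid X_{-m})$, where $X_{-m}$ denotes the data for the other variables. Variable $m$ is reported exactly when $B_m>p_m/(1-p_m)$.

The log posterior density of $P_0$ given $X_{-m}$ has derivative at $p$ equal to
$$\sum_{l\ne m}\frac{1-B_l}{p+(1-p)B_l},$$
and every term is at least $-1/(1-p)$. By Theorem 2 and independence, at least $\phi M/2$ of these $B_l$ are at most $N^{-\kappa^*/2}$, except with probability $e^{-cM}$. Each corresponding term is at least $1/(2p+2N^{-\kappa^*/2})$. The density is then increasing on a fixed interval $(0,c)$, so $p_m\ge c/2$. Theorem 2 now gives the upper bound.

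For the lower bound, give every nonnull variable the group densities $f_1$ and $f_2$. For such a variable, the uniform law of large numbers gives
$$N^{-1}\log B_l\ge\min_\pi\{\lambda_0\operatorname{KL}(f_1\|f_\pi)+\lambda_1\operatorname{KL}(f_2\|f_\pi)\}-o_p(1)\ge c-o_p(1).$$
So, with probability tending to one, at least $(1-\phi)M/2$ nonnull variables have $B_l\ge M$. Each of these has $\operatorname{pr}(H_{1l}\mid X_{-m})\ge1/2$, because its prior probability of being nonnull, given the other indicators apart from the $m$th, is at least $1/M$. Therefore
$$1-p_m=\frac{1+\sum_{l\ne m}\operatorname{pr}(H_{1l}\mid X_{-m})}{M+1}\ge c$$
for every null $m$, on an event independent of the null variables. Choose the null densities from Theorem 3 with $b>0$ arbitrarily small. ∎

### A.7. Proof of Theorem 4

We use two classical facts. By Rolle's theorem, a nonzero combination of $n$ distinct real exponentials has at most $n-1$ real zeros, counted with multiplicity. Such functions thus form a Chebyshev system. For a Chebyshev system of $K$ functions on a compact interval, every interior point of the cone of moment vectors is represented by a positive measure with at most $\lceil K/2\rceil$ atoms (Karlin & Studden, 1966, Ch. II).

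The vector with coordinates $M_k=\int_0^1g(x)e^{\theta_kx}dx$ is interior to this cone, since every nonzero nonnegative combination of the exponentials has positive integral against $g$. Dividing the representing measure by $g$ gives an exact rule with at most $\lceil K/2\rceil$ nodes. Hence $2\kappa^*\le n$, where $n=\lfloor(K-1)/2\rfloor$. Taking $\mu=\nu$ and $|S|=1$ gives $2\kappa^*\le(K-1)\alpha$.

For the converse, let $\mu$ be any rule. Write $\tau=|T|$, and let $m\le\infty$ be the number of its support points. We claim that
$$m\ge\lceil\tau/2\rceil.\tag{A10}$$
If $\tau\ge2m+1$, some nonzero combination of $2m+1$ exponentials indexed by $T$ vanishes, with its derivative, at each support point. These zeros are exactly double and there are no others, so the combination does not change sign. After multiplication by $g$, it has zero integral under $\mu$ and nonzero Lebesgue integral. This contradicts exactness on $T$ and proves (A10).

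With $s=|S|$, the bound on zeros gives $r_\mu(S)=\min(s,m)$. Therefore
$$2\kappa(\mu,S)\ge\min(s,\lceil\tau/2\rceil)-1+(\tau-s)\alpha+2(K-\tau)\alpha.$$
The right side is concave in $s$, so it suffices to check $s=1$ and $s=\tau$. At $s=1$ it is at least $(K-1)\alpha$.

For $s=\tau$, put $q=\min\{(K-1)\alpha,n\}$. If $K=2$, then $q=0$ and there is nothing to prove. Otherwise the right side is
$$\lfloor(\tau-1)/2\rfloor+2(K-\tau)\alpha\ \ge\ \frac qn\left\{\lfloor(\tau-1)/2\rfloor+\frac{2n}{K-1}(K-\tau)\right\}.$$
For odd $K$ we have $2n/(K-1)=1$, and the expression in braces is at least $n$. For even $K$ the same conclusion follows from $2n/(K-1)\ge1/2$ and $n-\lfloor(\tau-1)/2\rfloor\le(K-\tau)/2$. Thus $2\kappa(\mu,S)\ge q$. ∎

### A.8. Proof of Theorem 5

*Upper bound.* We first show that
$$W_P(t/N)\le N^{-\kappa_\gamma+o(1)}\tag{A11}$$
uniformly over distributions satisfying
$$P(J)\le N^\gamma\operatorname{length}(J)+N^{-1/4}\quad\text{for all intervals }J.\tag{A12}$$
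Since all $\alpha_k\ge1$, it suffices to bound the volume of $\mathcal C$ at $\epsilon=t/N$.

As in Lemma 2, pass to a subsequence whose rules $\mu_N$ converge to a rule $\mu$, and put $T=T(\mu)$ and $\tau=|T|$. Let $G_N$ be the Gram matrix in $L^2(\mu_N)$ of the kernels in $T$. By (A10), at least $\lceil\tau/2\rceil$ of its eigenvalues are bounded away from zero.

All its eigenvalues are at least $cN^{-2\gamma}$. Otherwise, along a further subsequence, there would be unit vectors $z_N\to z$ supported on $T$ with $\|f_{z_N}\|_{\mu_N}=o(N^{-\gamma})$. The function $f_z/g$ has at most $\tau-1$ zeros counted with multiplicity. By (A10), it or its derivative is nonzero at some support point of $\mu$.

Choose a small fixed neighbourhood of that point; its $\mu_N$-mass is eventually at least some $c_1>0$. Within it, the set where $|f_{z_N}/g|\le\delta N^{-\gamma}$ lies in an interval of length $C\delta N^{-\gamma}$. For small fixed $\delta$, (A12) bounds the $\mu_N$-mass of this interval by $c_1/2$. This contradicts $\|f_{z_N}\|_{\mu_N}=o(N^{-\gamma})$. Hence
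$$\det G_N\ge cN^{-2\gamma\lfloor\tau/2\rfloor}.$$

Fix the coordinates outside $T$, each of which is at most $C\epsilon$. In coordinates orthonormal for $G_N$, (A4) places the section of $\mathcal C$ within $C\epsilon^{1/2}$ of a segment of bounded length. Therefore
$$\operatorname{vol}(\mathcal C)\le C\epsilon^{K-\tau}\epsilon^{(\tau-1)/2}N^{\gamma\lfloor\tau/2\rfloor}\le C\epsilon^{(K-1)/2}N^{\gamma\lfloor K/2\rfloor},$$
which proves (A11).

The Dvoretzky–Kiefer–Wolfowitz inequality states that an empirical distribution function has uniform error above $\delta$ with probability at most $2e^{-2N\delta^2}$ (Massart, 1990). If $f\le N^\gamma$, the pooled empirical distribution thus satisfies (A12) except with probability $2\exp(-N^{1/2}/2)$. Now apply (A8).

*Lower bound.* Let $m=\lceil K/2\rceil$ and $w=C_1N^{-\gamma}$, with $C_1$ a large constant. The moment cones of the exponentials on $[0,1-\delta]$ increase, as $\delta\downarrow0$, to a dense convex subset of the cone on $[0,1]$. The vector $(M_k)$ is therefore interior to one of them.

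For large $N$, the same is true of the vector with coordinates $M_k/\int_0^1e^{\theta_kwy}dy$. Represent it by nodes $x_j\le1-\delta$ and weights $\rho_j\ge0$, for $j=1,\dots,m$. Then
$$\mu(dx)=\sum_{j=1}^m\frac{\rho_j}{w\,g(x)}\,1(x_j\le x\le x_j+w)\,dx$$
is an exact rule. Exactness also bounds $\sum_j\rho_j$ by a constant independent of $C_1$.

Define $\mu_N$ by (A9). Choose $\pi^0$ and $\pi^1$ as in Section A.4, with $S=\{1,\dots,K\}$ and $D=d\log N$. Both tend to the centre of the simplex. For large $C_1$, the distribution $P$ in Lemma 3 has density at most $N^\gamma$. By (A3) and (A11), it satisfies the required upper bound on prior mass with $\kappa=\kappa_\gamma$.

Choose a subspace $V$ of dimension $K-m$ on which $f_z/g$ has zero Lebesgue integral over each $[x_j,x_j+w]$. Every $z\in V$ sums to zero, by exactness. Also $f_z/g$ vanishes somewhere in each interval, so $\|f_z\|_\mu\le Cw|z|$.

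Let $V'$ be the orthogonal complement of $V$ among vectors summing to zero; it has dimension $m-1$. By (A1), $A_{Q_i}(1/N)$ contains $\pi^i+z+z'$ whenever
$$z\in V,\quad |z|\le ct^{-1/2}N^{\gamma-1/2},\qquad z'\in V',\quad |z'|\le cN^{-1/2}.$$
This set has prior mass at least
$$N^{(\gamma-1/2)(K-m)-(m-1)/2-o(1)}=N^{-\kappa_\gamma-o(1)}.$$
Apply Lemma 3 and let $d$ decrease to $\kappa_\gamma+b$. ∎

### A.9. Proof of Remark 1

Choose $K$ distinct means in $(0.5,0.6)$. For each mean, the truncated normal density at $1/2$ exceeds $2$ when the scale equals the distance from the mean to $1/2$. It tends to $1$ as the scale grows, so some scale makes it equal to $2$. The resulting kernels all agree at $1/2$, which gives $\kappa^*=0$.

For the other extreme, fix $f_1$. Partition $[0,1]$ into intervals $J_2,\dots,J_K$, each containing one of the remaining means in its interior. Make $f_2,\dots,f_K$ so narrow that $f_k\le f_1/3$ outside $J_k$. Every rule then satisfies $\int_{[0,1]\setminus J_k}f_k\,d\mu\le1/3$.

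The matrix with entries $\int_{J_l}f_k\,d\mu$, for $k,l\in T\setminus\{1\}$, is therefore strictly diagonally dominant. Hence $r_\mu(T)\ge|T|-1$. Since all $\alpha_k\ge1$,
$$\kappa(\mu,S)\ge\kappa(\mu,T)\ge(|T|-2)/2+K-|T|\ge(K-2)/2.$$
Corollary 1(ii) gives equality for $\kappa^*$. ∎

## References

Beraha, M., Guglielmi, A. & Quintana, F. A. (2021). The semi-hierarchical Dirichlet process and its application to clustering homogeneous distributions. *Bayesian Anal.* **16**, 1187–1219.

Bochkina, N. A. & Green, P. J. (2014). The Bernstein–von Mises theorem and nonregular models. *Ann. Statist.* **42**, 1850–78.

Datta, J., Polson, N. G., Sokolov, V. & Zantedeschi, D. (2026). A new look at Bayesian testing. arXiv:2602.11132.

Drton, M. & Plummer, M. (2017). A Bayesian information criterion for singular models. *J. R. Statist. Soc.* B **79**, 323–80.

Eggleston, H. G. (1958). *Convexity*. Cambridge University Press.

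Giuffrida, F., Garlaschelli, D. & Grünwald, P. (2025). Testing maximum entropy models with e-values. arXiv:2509.01064.

Grünwald, P., de Heide, R. & Koolen, W. (2024). Safe testing. *J. R. Statist. Soc.* B **86**, 1091–1128.

Holmes, C. C., Caron, F., Griffin, J. E. & Stephens, D. A. (2015). Two-sample Bayesian nonparametric hypothesis testing. *Bayesian Anal.* **10**, 297–320.

Karlin, S. & Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Kleijn, B. J. K. & van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* **34**, 837–77.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11**, 86–94.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17**, 722–40.

Lock, E. F. & Dunson, D. B. (2015). Shared kernel Bayesian screening. *Biometrika* **102**, 829–42. arXiv:1311.0307.

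Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–83.

Rubin, H. & Sethuraman, J. (1965). Bayes risk efficiency. *Sankhyā* A **27**, 347–56.

Turner, R. J., Ly, A. & Grünwald, P. D. (2024). Generic e-variables for exact sequential k-sample tests that allow for optional stopping. *J. Statist. Plann. Inference* **230**, 106116.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Weinberg, S. (1960). High-energy behavior in quantum field theory. *Phys. Rev.* **118**, 838–49.

Wu, Y. & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.
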